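\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{mathtools,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{Definition}

\newcommand{\nA}[1]{\Vert #1\Vert_{\mathcal A}}
\newcommand{\nE}[1]{\Vert #1\Vert_2}
\newcommand{\Ropt}{R_{\mathrm{opt}}}
\newcommand{\REuc}{R_{\mathrm{opt}}^{\mathrm E}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}

\title{\bf High-gain model-following control with\\[0.5ex]
order-optimal input rate for every relative degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study practical tracking by state feedback for single-input systems in Byrnes-Isidori form with input-to-state stable internal dynamics. The perturbation is matched and grows at most linearly in the tracking error and, with slope below one, in the input of the feedback linearisation. Tietze, Wulff and Reger gave a sufficient high-gain condition for model-following control (MFC) to reach any tracking precision. We replace it by an explicit pole placement that enforces prescribed ultimate bounds on each error component and on the linearised input. The worst-case ultimate rate of this input is within an absolute constant of the least rate that any causal controller needs for the same task. The constant does not depend on the relative degree, the perturbation bounds or the specification, and the optimal rate is determined by a Denjoy-Carleman sum. For relative degree at least two and an input-independent perturbation bound, we also find the exact asymptotics of the optimal rate as the Euclidean error bound tends to zero. With exact model initialisation the control signal is bounded uniformly in the precision. We evaluate the bounds for an engine-based cruise control.
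\end{abstract}

\noindent\textbf{\textsf{Keywords:\hspace{0.5em}}}
Model-following control, high-gain feedback, input rate, fundamental limitations, peaking attenuation, Denjoy-Carleman condition

\section{Introduction}
Model-following control (MFC) splits a tracking task between two loops \cite{Erz}. The model control loop (MCL) steers a simulated model to the reference, and the process control loop (PCL) keeps the process near the model. A high gain in the PCL then acts only on the mismatch between the two. This counteracts the peaking that usually accompanies high-gain feedback \cite{SusK,TWR24}.

Tietze, Wulff and Reger \cite{TWR} analyse this scheme for minimum-phase systems of relative degree $n$ with a matched perturbation $|\Delta|\le\delta+L\nE{\xi}$, where $\xi$ is the external state. They fix a stabilising gain $k$ and scale it uniformly to $\tilde k_i=k_i\,\varepsilon^{-(n+1-i)}$, $0<\varepsilon<1$. Their main result \cite[Theorem~7]{TWR} guarantees the ultimate bound $r_\infty$ for the Euclidean tracking error if
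\begin{align}\label{eq:old}
\frac1\varepsilon>2\,\nE{PB}\Big(\sqrt{\tfrac{\lambda_{\max}(P)}{\lambda_{\min}(P)}}\;\frac{d}{r_\infty}+L\Big),
\qquad d=\delta+L\,r_{\mathrm d}.
\end{align}
Here $r_{\mathrm d}$ bounds the desired state, $(A,B)$ is the integrator chain, and $(A-Bk^\top)^\top P+P(A-Bk^\top)=-I$. They also prove that, for small $\varepsilon$ and exact model initialisation, the worst-case control effort is below that of a single loop \cite[Theorem~10]{TWR}. For fixed $k$ the gain grows like $r_\infty^{-n}$, and the input bound in their proof grows like $r_\infty^{1-n}$. The choice of $k$ is left open, and so is the question of how aggressive a controller has to be.

Several parts of an answer are classical. For fixed $n$, a single fast pole gives a gain of order $1/r_\infty$. This underlies singularly perturbed high-gain feedback \cite{YKU} and boundary-layer sliding mode control \cite{Slo,Bes}, where the usual error estimates lose a factor that is at least exponential in the order of the derivative. Saturation removes peaking from observer-based designs \cite{FreK}, and $L^1$ theory optimises peak-to-peak gains over linear controllers for a given plant \cite{DahP}. Unperturbed integrator chains can be stabilised under arbitrary amplitude and rate limits \cite{LCC}. Funnel and prescribed-performance designs with limited input use sufficient feasibility conditions \cite{HIR} or relax the error bound during saturation \cite{Ber,NHRY}. Recent necessary conditions for double integrators concern the least input amplitude \cite{DGB} and the best sampled-data accuracy \cite{ZAFH}. We are not aware of matching upper and lower bounds that link precision, input amplitude and input rate for arbitrary relative degree.

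\textbf{Contribution:}
We measure the aggressiveness of a controller by the rate of change of the input $v$ of the feedback linearisation. Unlike $\varepsilon$, this quantity is defined for every controller. We allow $|\Delta|\le d+L\nE{e}+\rho|v|$, where $e$ is the tracking error and $\rho<1$. This class contains the one in \cite{TWR} and covers uncertain input gains. For arbitrary ultimate bounds on the components of $e$ and any ultimate bound above $d/(1-\rho)$ on $|v|$, we give an explicit static PCL gain that enforces them (Theorem~\ref{thm:design}). No causal controller can improve its worst-case rate by more than an absolute factor, even if it is nonlinear, dynamic or time-varying (Theorem~\ref{thm:lower}). For example, with $\rho=0$, the Euclidean precision $r_\infty\le d$ and the amplitude $2d$, the optimal rate is
\begin{align*}
\frac{d^2}{r_\infty}+d\,(L+n-1)
\end{align*}
up to absolute constants. In contrast, \eqref{eq:old} forces a rate that is exponential in $n$ for every choice of $k$ (Proposition~\ref{prop:old}). For $\rho=0$ and $n\ge2$ the optimal rate is asymptotic to $2d^2/r_\infty$ as $r_\infty\to0$ (Theorem~\ref{thm:exact}).

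\textbf{Structure:}
Section~\ref{sec:problem} states the problem. Section~\ref{sec:mfc} recalls the MFC scheme and estimates its peak-to-peak gains. Section~\ref{sec:main} contains the design, its optimality and the peaking result. Section~\ref{sec:case} revisits the cruise control of \cite{TWR}. All proofs are collected in the appendix.

\section{Problem Definition}\label{sec:problem}
The process is
\begin{align}\label{eq:system}
\dot\xi=A\xi+B\big(a(\xi,\eta)+b(\xi,\eta)\,u+\Delta\big),\qquad
\dot\eta=q(\xi,\eta),\qquad y=\xi_1,
\end{align}
with measured states $\xi(t)\in\mathbb R^n$, $n\ge1$, and $\eta(t)\in\mathbb R^{n_\eta}$, initial state $(\xi_0,\eta_0)$ and scalar input $u$. Here $A\xi=[\xi_2,\dots,\xi_n,0]^\top$ and $B=[0,\dots,0,1]^\top$. As in \cite{TWR}, $a$ and $b$ are known and continuous, $|b|\ge b_{\mathrm m}>0$, and $q$ is locally Lipschitz. The internal dynamics are input-to-state stable (ISS), that is,
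\begin{align}\label{eq:iss}
\nE{\eta(t)}\le\beta_{\mathrm s}(\nE{\eta_0},t)+\alpha_{\mathrm s}\big(\sup\nolimits_{0\le\tau\le t}\nE{\xi(\tau)}\big)
\end{align}
for some $\beta_{\mathrm s}\in\mathcal{KL}$ and $\alpha_{\mathrm s}\in\mathcal K$. The reference $y_{\mathrm d}\in C^n$ and its first $n$ derivatives are bounded and are supplied at run-time. Put $\xi_{\mathrm d}=[y_{\mathrm d},\dots,y_{\mathrm d}^{(n-1)}]^\top$ and $e=\xi-\xi_{\mathrm d}$. Every input can be written as
\begin{align}\label{eq:fl}
u=\frac{-a(\xi,\eta)+y_{\mathrm d}^{(n)}+v}{b(\xi,\eta)},
\qquad\text{which gives}\qquad
\dot e=Ae+B(v+\Delta).
\end{align}

\begin{assumption}\label{ass}
The perturbation $\Delta(\xi,\eta,v,t)$ is piecewise continuous in $t$ and locally Lipschitz in $(\xi,\eta,v)$. For known $d>0$, $L\ge0$ and $0\le\rho<1$,
\begin{align}\label{eq:ass}
|\Delta(\xi,\eta,v,t)|\le d+L\,\nE{\xi-\xi_{\mathrm d}(t)}+\rho\,|v|.
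\end{align}
\end{assumption}

We call such perturbations admissible and write $D=d/(1-\rho)$. If ultimately $|v|\le U$ with $U<D$, the perturbation equal to the right-hand side of \eqref{eq:ass} drives $e_n$ to infinity. A specification therefore consists of an amplitude $U\in(D,\infty)$ and precisions $r=(r_1,\dots,r_n)\in(0,\infty]^n$ with $r_1<\infty$. The value $r_i=\infty$ means that no bound is prescribed for $e_i$.

\begin{definition}\label{def}
Fix the reference and the initial state. A \emph{causal controller} assigns to each admissible $\Delta$ a locally bounded measurable input $v$ for which the solution exists on $[0,\infty)$, such that perturbations that coincide for $t\le t_0$ receive inputs that coincide on $[0,t_0]$. It \emph{meets} $(r,U,R)$ if, for each admissible $\Delta$, the state $(\xi,\eta)$ is bounded and for each $\kappa>0$ there is $t_0$ such that
\begin{align}\label{eq:spec}
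|e_i(t)|\le r_i+\kappa,\qquad |v(t)|\le U+\kappa,\qquad |v(t)-v(t')|\le(R+\kappa)|t-t'|
\end{align}
for all $t,t'\ge t_0$ and all $i$. The infimum of the rates $R$ that can be met is $\Ropt(r,U)$. If the first condition is replaced by $\nE{e(t)}\le r_\infty+\kappa$, we write $\REuc(r_\infty,U)$.
\end{definition}

The time $t_0$ may depend on $\Delta$. A causal controller may know the whole reference and the current value of the perturbation. Our designs use neither. The aim is to determine $\Ropt$ and to approach it by MFC.

\begin{rem}
The assumption of \cite{TWR} implies \eqref{eq:ass} with $\rho=0$ and $d=\delta+Lr_{\mathrm d}$, so our designs apply to the setting of that paper. Our lower bounds refer to the class \eqref{eq:ass}. With $\rho=0$ and $d=\delta$ they also hold for the class of \cite{TWR} if $L=0$ or $\xi_{\mathrm d}\equiv0$. A relative error $\vartheta(t)\in[-\rho,\rho]$ in $b$ adds the perturbation $\vartheta\,(v-a+y_{\mathrm d}^{(n)})$. It is covered by \eqref{eq:ass} whenever $|a|$ is bounded by an affine function of $\nE{\xi}$. Amplitude and rate always refer to $v$, and the loop contains no saturation element.
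\end{rem}

\section{Model-Following Control}\label{sec:mfc}
We first recall the architecture. We then bound the gains of the PCL with constants that do not depend on $n$.

\subsection{Architecture}
We use the implementation with a linear model from \cite{TWR}. It consists of \eqref{eq:fl} with $v=v^\star+\tilde v$ and
\begin{align}\label{eq:mfc}
\dot\xi^\star=A\xi^\star+B\big(y_{\mathrm d}^{(n)}+v^\star\big),\qquad
v^\star=-k^{\star\top}\tilde\xi^\star,\qquad
\tilde v=-\tilde k^\top\tilde\xi,
\end{align}
where $\tilde\xi^\star=\xi^\star-\xi_{\mathrm d}$, $\tilde\xi=\xi-\xi^\star$ and $\xi^\star(0)=\xi_0^\star$. The MCL gain $k^\star$ is fixed throughout, with $A-Bk^{\star\top}$ Hurwitz. Then $e=\tilde\xi^\star+\tilde\xi$ and
\begin{align}\label{eq:closed}
\dot{\tilde\xi}^\star=(A-Bk^{\star\top})\,\tilde\xi^\star,\qquad
\dot{\tilde\xi}=(A-B\tilde k^\top)\,\tilde\xi+B\Delta .
\end{align}
The transient of the MCL enters our estimates through
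\begin{align*}
d_0=d+\sup\nolimits_{t\ge0}\big(L\nE{\tilde\xi^\star(t)}+\rho\,|v^\star(t)|\big),
\end{align*}
which does not depend on $\tilde k$.

\subsection{Peak-to-Peak Gains of the PCL}
If $G$ is the Laplace transform of a finite measure on $[0,\infty)$, let $\nA{G}$ be the total variation of that measure. This norm is submultiplicative and bounds the peak-to-peak gain. For $\mu>0$ we have $\nA{1/(s+\mu)}=1/\mu$ and $\nA{s/(s+\mu)}=2$. Suppose that $p(s)=s^n+\sum_{i=1}^n\tilde k_is^{i-1}$ is Hurwitz, and define
\begin{align*}
G_i=\frac{s^{i-1}}{p},\qquad T=1-\frac{s^n}{p},\qquad
\gamma_i=\nA{G_i},\qquad \chi=L\nE{\gamma}+\rho\nA{T}.
\end{align*}
The first lemma is the standard small-gain argument \cite{DesV} for \eqref{eq:closed}.

\begin{lem}\label{lem:sg}
Let Assumption~\ref{ass} hold, let $\chi<1$ and put $\bar\Delta=d/(1-\chi)$. For every initial state, the solution $(\xi,\eta,\xi^\star)$ of \eqref{eq:system}, \eqref{eq:fl}, \eqref{eq:mfc} is bounded, and
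\begin{align*}
\limsup_{t\to\infty}|e_i|\le\gamma_i\bar\Delta,\qquad
\limsup_{t\to\infty}|v|\le\nA{T}\bar\Delta,\qquad
\limsup_{t\to\infty}|\dot v|\le\nA{sT}\bar\Delta .
\end{align*}
If $\xi_0^\star=\xi_0$, these right-hand sides multiplied by $d_0/d$ bound $|\tilde\xi_i|$, $|\tilde v|$ and $|\dot{\tilde v}|$ on all of $[0,\infty)$.
\end{lem}

Estimating these norms factor by factor loses up to $2^n$. The second lemma removes this loss for real poles.

\begin{lem}\label{lem:key}
Let $p(s)=\prod_{i=1}^n(s+\mu_i)$ with $\mu_i>0$. For $0\le j\le n$ put $m_j=\sum_{i>j}\mu_i$ and $S_j=\prod_{i>j}s/(s+\mu_i)$. Then
\begin{align}\label{eq:key}
\nA{s(1-S_j)}\le4m_j .
\end{align}
Moreover, $\nA{S_j}\le2+4m_{j+1}/\mu_{j+1}$ for $j<n$, and for $1\le j\le n$
\begin{align}\label{eq:gains}
\gamma_{n+1-j}\le\frac{\nA{S_j}}{\mu_1\cdots\mu_j},\qquad
\nA{T}\le1+\frac{4m_1}{\mu_1},\qquad
\nA{sT}\le2(\mu_1+4m_1).
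\end{align}
\end{lem}

The proof writes $S_j$ as an average of the functions $\ee^{-x/s}$, $x>0$. Their Bessel kernel is classical and is also used in the study of inverses of semigroup generators \cite{Zwa}.

\section{High-Gain Feedback in the PCL}\label{sec:main}
We condense a specification $(r,U)$ into one number. Define the input margin $h$ and the weights $\ell_j$ by
\begin{align}\label{eq:weights}
h=\min\{(1-\rho)U-d,\;d\},\qquad
\ell_0=1,\qquad \ell_j=L+\frac{h}{r_{n+1-j}}\quad(1\le j\le n).
\end{align}
The weight $\ell_j$ belongs to the state that lies $j$ integrations away from the input. Since $\ell_0,\ell_n>0$, the least concave majorant of $j\mapsto\ln\ell_j\in[-\infty,\infty)$ on $\{0,\dots,n\}$ is finite. Write it as $j\mapsto\ln(\lambda_1\cdots\lambda_j)$ with $\lambda_1\ge\dots\ge\lambda_n>0$, and set
\begin{align}\label{eq:Lambda}
\Lambda=\lambda_1+\dots+\lambda_n,\qquad \Lambda_j=\sum\nolimits_{i>j}\lambda_i .
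\end{align}

\subsection{Control Design and Tracking Precision}
Choose $\tilde k$ such that $p(s)=\prod_{j=1}^n(s+\mu_j)$ with
\begin{align}\label{eq:poles}
\mu_1=30\,(1+\rho)\,\frac{D\Lambda}{h},\qquad
\mu_j=3\lambda_j+2^{3-j}\Lambda_j\quad(2\le j\le n).
\end{align}

\begin{thm}\label{thm:design}
Let Assumption~\ref{ass} hold and let $(r,U)$ be a specification. With the poles \eqref{eq:poles}, the solution $(\xi,\eta,\xi^\star)$ of \eqref{eq:system}, \eqref{eq:fl}, \eqref{eq:mfc} is bounded for all initial states of the process and the model, and
\begin{gather*}
\limsup_{t\to\infty}\sum_{i=1}^n\frac{e_i^2}{r_i^2}<1,\qquad
\limsup_{t\to\infty}|v|\le\min\{U,2D\},\\
\limsup_{t\to\infty}|\dot v|\le120\,(1+\rho)\,\frac{D^2\Lambda}{h}.
\end{gather*}
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

The choice $r_i=r_\infty$ for all $i$ gives the conclusion of \cite[Theorem~7]{TWR} for the larger perturbation class, together with bounds on the input. Take $\rho=0$, $U=2d$ and $\ell=L+d/r_\infty\ge1$. Then $\lambda=(\ell,1,\dots,1)$, and condition \eqref{eq:old} is replaced by
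\begin{align*}
\mu_1=30\Big(\frac{d}{r_\infty}+L+n-1\Big),\qquad \mu_j=3+2^{3-j}(n-j)\quad(j\ge2).
\end{align*}
Only one pole depends on the precision, so $\tilde k$ is affine in $1/r_\infty$. No static gain grows more slowly, because the constant perturbation $d$ leaves the output error $d/\tilde k_1$.

\subsection{Optimality among Causal Controllers}
The rate in Theorem~\ref{thm:design} is necessary up to an absolute constant.

\begin{thm}\label{thm:lower}
Every causal controller that meets $(r,U,R)$ for the perturbations of Assumption~\ref{ass} has $R\ge D^2\Lambda/(92h)$. Hence, for all $n$, $d$, $L$, $\rho$ and all specifications,
\begin{align}\label{eq:main}
\frac1{92}\,\frac{D^2\Lambda}{h}\;\le\;\Ropt(r,U)\;\le\;120\,(1+\rho)\,\frac{D^2\Lambda}{h}.
\end{align}
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

The proof compares two mirrored perturbations with a common past, a familiar device for causal lower bounds, see e.g.\ \cite{ZAFH}. The input limits bound the difference of the two responses only from one side. We show that this one-sided information suffices to apply Jensen's inequality to a Laplace transform. The resulting logarithmic integral plays the role of Bode's sensitivity integral \cite{Bod}, without any linearity of the controller. Its relation to the sum $\Lambda$ is borrowed from the theory of quasi-analytic classes \cite[Chapter~IV]{Koo}.

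Below, $\asymp$ means equality up to the constants in \eqref{eq:main}.

\begin{cor}\label{cor:cases}
Under Assumption~\ref{ass} the following holds.
\begin{enumerate}
\item[a)] With $\ell=L+h/r_\infty$,
\begin{align*}
\REuc(r_\infty,U)\asymp\frac{D^2}{h}\cdot
\begin{cases}\ell+n-1,&\ell\ge1,\\ n\,\ell^{1/n},&\ell\le1.\end{cases}
\end{align*}
\item[b)] If $L=0$ and $r_2=\dots=r_n=\infty$, then $\Ropt\asymp n\,(D^2/h)\,(h/r_1)^{1/n}$.
\item[c)] Let $L=0$, fix $d$, $\rho$ and $U$, and let $M_0=h,M_1,M_2,\dots$ be a positive log-convex sequence. For each $n$ prescribe $r_{n+1-j}=M_j$. Then $\Ropt$ is bounded as $n\to\infty$ if and only if $\sum_{j\ge1}M_{j-1}/M_j<\infty$.
\end{enumerate}
\end{cor}

The criterion in c) is the Denjoy-Carleman condition. Two further consequences concern the amplitude. Since $h=d$ for all $U\ge2D$, amplitudes above $2D$ reduce the optimal rate by at most an absolute factor. Since $\Lambda\ge n(h/r_1)^{1/n}$, the optimal rate diverges as $U\downarrow D$ whenever $n\ge2$.

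The constants in \eqref{eq:main} are far apart and have not been optimised. In the high-precision limit considered in \cite{TWR}, the exact constant can be found.

\begin{thm}\label{thm:exact}
Let $n\ge2$ and $\rho=0$, and fix $d$, $L$ and $U>d$. Then $\REuc(r_\infty,U)\ge2d^2/r_\infty$ for all $r_\infty>0$, and
\begin{align*}
\lim_{r_\infty\to0}r_\infty\,\REuc(r_\infty,U)=2d^2 .
\end{align*}
The MFC \eqref{eq:mfc} with a suitable static gain meets the rate $(4+o(1))\,d^2/r_\infty$.
\end{thm}
\begin{proof}
See the appendix.
\end{proof}

The constant $2$ is approached by a linear PCL that cancels a moving average of the perturbation, in the spirit of time-delay control \cite{YouI}.

\subsection{Uniform Scaling and Peaking Attenuation}
One might hope to match Corollary~\ref{cor:cases}\,a) by a good choice of $k$ in \eqref{eq:old}. This is impossible.

\begin{prop}\label{prop:old}
Let $n\ge2$, let $A-Bk^\top$ be Hurwitz, and let $\varepsilon$ satisfy \eqref{eq:old}. For the MFC with $\tilde k_i=k_i\varepsilon^{-(n+1-i)}$ and a square-wave perturbation with values $\pm d$,
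\begin{align*}
\limsup_{t\to\infty}|\dot v|\ge\tilde k_n\,d>\frac{(4/3)^n}{48\sqrt n}\,\frac{d^2}{r_\infty}.
\end{align*}
\end{prop}
\begin{proof}
See the appendix.
\end{proof}

The bounds so far are ultimate bounds. Exact model initialisation, as proposed in \cite{TWR24,TWR}, extends them to the transient of the PCL.

\begin{cor}\label{cor:peak}
In Theorem~\ref{thm:design} let $\xi_0^\star=\xi_0$. Then, for all $t\ge0$,
\begin{align*}
|\tilde\xi_i(t)|\le\frac{d_0}{d}\,r_i,\qquad |\tilde v(t)|\le\frac{d_0}{d}\,\min\{U,2D\}.
\end{align*}
For every compact set of initial states $(\xi_0,\eta_0)$ there is a constant $C$ such that $\sup_{t\ge0}|u(t)|\le C$ for all these initial states, all admissible $\Delta$, all $r\in(0,1]^n$ and all $U>D$.
\end{cor}

A static single loop with output precision $r_1$ needs $\tilde k_1\ge d/r_1$. Its largest initial input over a compact neighbourhood of $\xi_{\mathrm d}(0)$ is therefore at least of order $1/r_1$. For the design \eqref{eq:poles}, the strict inequality of \cite[Theorem~10]{TWR} thus becomes a ratio of control efforts of order at most $r_1$.

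\section{Case Study: Cruise Control}\label{sec:case}
For small $n$ it is better to evaluate Lemma~\ref{lem:sg} directly than to use the universal constants in \eqref{eq:poles}. We do so for the engine-based cruise control in \cite[Section~5]{TWR}, from which we take the model and the ISS property. There $n=2$ and $\rho=0$. The uncompensated friction is $(c_{\mathrm F}/J_{\mathrm c})(\xi_1/\tau_{\mathrm m}+\xi_2)$ with $c_{\mathrm F}=0.003$, $J_{\mathrm c}=0.23$ and $\tau_{\mathrm m}=0.02$, so $L\approx0.6523$. All bounds below are proportional to $d$.

\textbf{Double pole:}
The benchmark in \cite{TWR} uses $k=[1,2]^\top$ and $\varepsilon=0.15$. Then $2\nE{PB}=\sqrt2$, and the square root in \eqref{eq:old} equals $1+\sqrt2$. Integrating the impulse responses gives
\begin{align*}
\gamma=(\varepsilon^2,\;2\varepsilon/\ee),\qquad \nA{T}=1+2\ee^{-2},\qquad \nA{sT}=(4+2\ee^{-3})/\varepsilon .
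\end{align*}

\textbf{Separated poles:}
For $n=2$ we have $\nA{s(1-S_1)}=2\mu_2$, so $4m_1$ in \eqref{eq:gains} can be replaced by $2\mu_2$. The choice $\mu=(20,1)$ gives $\gamma_1=0.05$, $\gamma_2\le0.1$, $\nA{T}\le1.1$ and $\nA{sT}\le44$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
 & $|e_1|$ & $\nE{e}$ & $|v|$ & $|\dot v|$\\
\midrule
Double pole, condition \eqref{eq:old} & $0.595$ & $0.595$ & -- & --\\
Double pole, Lemma~\ref{lem:sg} & $0.025$ & $0.122$ & $1.38$ & $29.5$\\
Separated poles, Lemma~\ref{lem:sg} & $0.054$ & $0.121$ & $1.19$ & $47.5$\\
\bottomrule
\end{tabular}
\caption{Guaranteed ultimate bounds divided by $d$, rounded upwards.}
\label{tab}
\end{table}

Table~\ref{tab} lists the results. For the unchanged controller, the guaranteed output error is more than $20$ times smaller than \eqref{eq:old} certifies. By Theorem~\ref{thm:exact}, every causal controller with Euclidean precision $0.122\,d$ on the class \eqref{eq:ass} needs a rate above $16.3\,d$. The double pole is thus within a factor two of optimal. Separating the poles halves the guaranteed excess of $|v|$ over $d$, at the price of larger bounds on the rate and the output error.

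\section{Conclusion}
For matched perturbations of linear growth, the input rate needed for a given precision and amplitude is $D^2\Lambda/h$ up to absolute constants. A static PCL with real poles attains this order for every relative degree, so nonlinear or dynamic feedback can gain at most a constant factor. With exact model initialisation the same design keeps the control signal bounded uniformly in the precision. We determined the exact constant only in the limit of Theorem~\ref{thm:exact}. Measurement noise and output feedback were not treated.

\section*{Appendix}
\noindent\textbf{Proof of Lemma~\ref{lem:sg}:}
Take a maximal solution and write $\Delta(t)$ for the perturbation along it. By \eqref{eq:closed}, the signals $e_i$, $v$ and $\dot v$ equal the convolutions $G_i*\Delta$, $-T*\Delta$ and $-(sT)*\Delta$ up to exponentially decaying terms that depend only on the initial state. Hence \eqref{eq:ass} gives
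\begin{align*}
|\Delta(t)|\le d+C+\chi\sup\nolimits_{\tau\le t}|\Delta(\tau)|
\end{align*}
for some constant $C$, and so $|\Delta|\le(d+C)/(1-\chi)$. Thus $\xi^\star$ and $\xi$ are bounded, $\eta$ is bounded by \eqref{eq:iss}, and the solution is global. For bounded $f$, splitting the convolution at $t/2$ shows $\limsup|G*f|\le\nA{G}\limsup|f|$. Therefore $\limsup|\Delta|\le d+\chi\limsup|\Delta|$, which gives $\limsup|\Delta|\le\bar\Delta$ and the three bounds. If $\tilde\xi(0)=0$, the convolutions equal $\tilde\xi_i$, $\tilde v$ and $\dot{\tilde v}$, and we may take $d+C=d_0$. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:key}:}
We first i) bound a single kernel, then ii) average it to obtain \eqref{eq:key}, and finally iii) deduce the other bounds.

\noindent i) The kernel:
With the Bessel functions $J_1$ and $J_2$, let
\begin{align*}
\phi(t)=\sum_{i\ge0}\frac{(-t)^i}{i!\,(i+1)!}=\frac{J_1(2\sqrt t)}{\sqrt t},\qquad
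\phi'(t)=-\frac{J_2(2\sqrt t)}{t}.
\end{align*}
Termwise integration shows that $x\phi(xt)$ has the Laplace transform $1-\ee^{-x/s}$ for $x>0$ and $\operatorname{Re}s>0$. Hence $s(1-\ee^{-x/s})$ is the transform of a point mass $x$ at zero plus the density $x^2\phi'(xt)$, and
\begin{align}\label{eq:bessel}
\nA{s(1-\ee^{-x/s})}=x\Big(1+2\int_0^\infty\frac{|J_2(\tau)|}{\tau}\dd\tau\Big).
\end{align}
We use the standard facts $|J_1|\le1$, $(J_1(\tau)/\tau)'=-J_2(\tau)/\tau$ and $J_2>0$ on $(0,5]$, as well as $J_2(\tau)^2\le2/(\pi\sqrt{\tau^2-4})$ for $\tau>2$ \cite[\S13.74]{Wat}. The part of $2\int|J_2|/\tau$ over $[0,5]$ equals $1-2J_1(5)/5\le1.4$. For $\tau\ge5$ we have $|J_2(\tau)|\le0.84\,\tau^{-1/2}$, so the remaining part is at most $3.36/\sqrt5<1.6$. Thus \eqref{eq:bessel} is at most $4x$.

\noindent ii) Averaging:
The case $j=n$ is trivial. For $j<n$ let $X=\sum_{i>j}\mu_iE_i$ with independent exponential random variables $E_i$ of mean one. For $\operatorname{Re}s>0$,
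\begin{align*}
\mathbb E\,\ee^{-X/s}=\prod_{i>j}\frac{1}{1+\mu_i/s}=S_j(s).
\end{align*}
By Fubini's theorem, $s(1-S_j)$ is the transform of the average of the measures from i) with $x=X$. Its norm is at most $4\,\mathbb EX=4m_j$.

\noindent iii) The other bounds:
For $j<n$ we have
\begin{align*}
1-S_j=\frac{\mu_{j+1}+s(1-S_{j+1})}{s+\mu_{j+1}}.
\end{align*}
With \eqref{eq:key}, this gives the bound on $S_j$ and, since $T=1-S_0$, the bounds on $T$ and $sT$. Finally, $G_{n+1-j}=S_j\prod_{i\le j}(s+\mu_i)^{-1}$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:design}:}
Put $\theta=h/D$, $U_0=\min\{U,2D\}=(d+h)/(1-\rho)$, $\alpha_1=15\lambda_1/\mu_1$ and $\alpha_2=28\Lambda_1/\mu_1$. By \eqref{eq:poles},
\begin{align}\label{eq:budget}
2\alpha_1+(1+\rho)\,\alpha_2\le30\,(1+\rho)\,\Lambda/\mu_1=\theta .
\end{align}

\noindent i) Gains:
For $j\ge1$, summing \eqref{eq:poles} over $i>j$ gives $m_j\le(3+2^{3-j})\Lambda_j$. Hence $4m_1/\mu_1\le\alpha_2$, and $m_j/\mu_j\le1+3\cdot2^{j-3}$ for $j\ge2$. Lemma~\ref{lem:key} yields
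\begin{align*}
\nA{T}\le1+\alpha_2,\qquad \nA{sT}\le2\mu_1(1+\alpha_2),\qquad \nA{S_j}\le6(1+2^{j-1})
\end{align*}
for $1\le j\le n$. Since $\lambda_1\cdots\lambda_j\ge\ell_j$, we also have $\mu_1\cdots\mu_j\ge3^{j-1}\ell_j\,\mu_1/\lambda_1$. By \eqref{eq:gains},
\begin{align}\label{eq:weighted}
\sum_{j=1}^n(\ell_j\gamma_{n+1-j})^2
\le\frac{36\lambda_1^2}{\mu_1^2}\sum_{i\ge0}\frac{(1+2^i)^2}{9^i}
=\frac{36\lambda_1^2}{\mu_1^2}\Big(\frac98+\frac{18}7+\frac95\Big)<\alpha_1^2 .
\end{align}

\noindent ii) Boundedness:
Since $\ell_j\ge L$, \eqref{eq:weighted} gives $\chi\le\rho+\alpha_1+\rho\alpha_2$. Using $U_0/D\le2$, $(1-\rho)U_0/D=1-\rho+\theta$ and \eqref{eq:budget}, we get
\begin{align*}
\frac{U_0}{D}\,(1-\chi)\ge1-\rho+\theta-2\alpha_1-2\rho\alpha_2\ge(1-\rho)(1+\alpha_2).
\end{align*}
Thus $\chi<1$ and $(1+\alpha_2)\bar\Delta\le U_0$, and Lemma~\ref{lem:sg} applies.

\noindent iii) Ultimate bounds:
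We have $\nA{T}\bar\Delta\le U_0$ and $\nA{sT}\bar\Delta\le2\mu_1U_0\le4\mu_1D$, which are the claimed input bounds. Finally $\ell_j\ge h/r_{n+1-j}$, $\alpha_1\le\theta/2$ and $\bar\Delta\le2D$, so \eqref{eq:weighted} gives
$\sum_i(\gamma_i\bar\Delta/r_i)^2<(\alpha_1\bar\Delta/h)^2\le1$. \qed

\medskip
The lower bounds need two more lemmas. A \emph{switching signal} is a left-continuous function $g:[0,\infty)\to\{-1,1\}$ with finitely many jumps on bounded intervals. It is a \emph{continuation} of a pair $(g_0,t_0)$ if $g=g_0$ on $[0,t_0]$.

\begin{lem}\label{lem:uniform}
Let a causal controller meet $(r,U,R)$, let $\Delta_0$ be admissible and let $\kappa>0$. There is a pair $(g_0,t_0)$ such that, for every continuation $g$, the response to $\Delta=g\Delta_0$ satisfies \eqref{eq:spec} on $[t_0,\infty)$.
\end{lem}
\begin{proof}
Suppose not, and start from any pair $(g_0,t_0)$. Given $(g_i,t_i)$, choose a continuation $g_{i+1}$ and a time $t_{i+1}\ge t_i+1$ such that its response violates \eqref{eq:spec} within $[t_i,t_{i+1}]$. Let $g$ be the switching signal that equals $g_i$ on $[0,t_i]$ for every $i$. By causality, the response to $g\Delta_0$ violates \eqref{eq:spec} within every $[t_i,t_{i+1}]$. This contradicts Definition~\ref{def}.
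\end{proof}

In the next lemma a hat denotes the Laplace transform.

\begin{lem}\label{lem:jensen}
Let $z$ and $w$ be bounded on $[0,\infty)$, with $\dot z=Az+Bw$ and $z(0)=0$. Let $\beta(t)=\beta_0t^m$ with $\beta_0>0$ and $m\in\{0,1\}$, and suppose that
\begin{align}\label{eq:onesided}
w+\beta\ge0,\qquad \ell_j\,|z_{n+1-j}|\le w+2\beta\quad(1\le j\le n).
\end{align}
If $\hat w(\sigma_0)\ge\hat\beta(\sigma_0)$ for some $\sigma_0>0$, then $\Lambda\le\pi\sigma_0\ln10$ for $m=0$ and $\Lambda\le\pi\sigma_0\ln36$ for $m=1$.
\end{lem}
\begin{proof}
For $\omega>0$ define
\begin{align*}
\Omega(\omega)=\max_{0\le j\le n}\ln(\ell_j\,\omega^{-j})=\sum_{j=1}^n\max\{0,\ln(\lambda_j/\omega)\}.
\end{align*}
The equality holds because passing to the least concave majorant does not change the maximum, and because the $\lambda_j$ are nonincreasing. Thus $\Omega$ is nonnegative and nonincreasing, it vanishes for $\omega\ge\lambda_1$, and $\int_0^\infty\Omega\dd\omega=\Lambda$.

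For $\sigma=\operatorname{Re}s>0$ we have $\hat w(s)=s^j\hat z_{n+1-j}(s)$. The first condition in \eqref{eq:onesided} implies $|w|\le w+2\beta$. Together with the second it gives
\begin{align}\label{eq:major}
\ee^{\Omega(|s|)}\,|\hat w(s)|\le\hat w(\sigma)+2\hat\beta(\sigma).
\end{align}
As $\sigma\to0$, $\hat w(\sigma)=\sigma\hat z_n(\sigma)$ stays bounded while $\hat\beta(\sigma)=\beta_0\sigma^{-m-1}\to\infty$. So there is a smallest $x\in(0,\sigma_0]$ with $\hat w(x)=\hat\beta(x)$. At $s=x$, \eqref{eq:major} gives $\ee^{\Omega(x)}\le3$, hence $\lambda_1\le3x$.

For $\sigma\le x$ we have $\hat w(\sigma)\le\hat\beta(\sigma)$. The function $\hat w+\hat\beta$ is nonincreasing, since $w+\beta\ge0$. For $x\le\sigma\le2x$ it is therefore at most $2\hat\beta(x)\le2^{m+2}\hat\beta(\sigma)$. Hence the right-hand side of \eqref{eq:major} is at most $K\hat\beta(\sigma)$ on $(0,2x]$, where $K=2^{m+2}+1$.

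Now apply the sub-mean value inequality for $\ln|\hat w|$ on the circle $s=x(1-\tau\ee^{\mathrm i\varphi})$ with $0<\tau<1$. After cancelling $\ln\hat w(x)=\ln\hat\beta(x)$ we obtain
\begin{align*}
\frac1{\pi}\int_0^{\pi}\Omega\big(x|1-\tau\ee^{\mathrm i\varphi}|\big)\dd\varphi
&\le\ln K-\frac{m+1}{\pi}\int_0^\pi\ln(1-\tau\cos\varphi)\dd\varphi\\
&=\ln K-(m+1)\ln\frac{1+\sqrt{1-\tau^2}}{2}\le\ln(2^{m+1}K).
\end{align*}
Let $\tau\to1$ and use Fatou's lemma and $|1-\ee^{\mathrm i\varphi}|\le\varphi$. Since $\lambda_1<\pi x$, this gives
\begin{align*}
\frac{\Lambda}{\pi x}=\frac1\pi\int_0^\pi\Omega(x\varphi)\dd\varphi\le\ln(2^{m+1}K).
\end{align*}
Finally, $2^{m+1}K$ equals $10$ for $m=0$ and $36$ for $m=1$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:lower}:}
The upper bound in \eqref{eq:main} is Theorem~\ref{thm:design}. For the lower bound, apply Lemma~\ref{lem:uniform} with $\Delta_0=d+L\nE{e}+\rho|v|$. We write $r_i$, $U$, $R$ for $r_i+\kappa$, $U+\kappa$, $R+\kappa$ and prove the bound for these values. This suffices, because $h$ and $\Lambda$ are continuous as $\kappa\to0$. In particular $R>0$. Put $\theta=h/D$.

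\noindent i) Two mirrored responses:
Let $V\le U$ be the supremum of $|v(t)|$ over all continuations and all $t\ge t_0$. For the continuation that equals $1$ after $t_0$ we have $\dot e_n\ge d-(1-\rho)V$. Since $e_n$ is bounded, $V\ge D$.

Choose a continuation and a time $t_1\ge t_0$ such that $V_0=|v(t_1)|$ is close to $V$. Keep this signal on $[0,t_1]$ and continue it once by $+1$ and once by $-1$. Call the responses $(e^\pm,v^\pm)$, and move the time origin to $t_1$. By causality they agree at time zero. So $z=(e^+-e^-)/2$ and $\bar v=(v^+-v^-)/2$ satisfy $z(0)=0$, $|z_i|\le r_i$, $|\bar v(t)|\le\min\{V,Rt\}$ and $\dot z=Az+Bw$, where
\begin{align*}
w=\bar v+d+L\,\frac{\nE{e^+}+\nE{e^-}}2+\rho\,\frac{|v^+|+|v^-|}2 .
\end{align*}
Both $z$ and $w$ are bounded. The last fraction is at least $|\bar v|$ and at least $V_0-Rt$. Therefore
\begin{align}
w(t)&\ge L\nE{z(t)}+d-(1-\rho)\min\{V,Rt\},\label{eq:w1}\\
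w(t)&\ge d+\rho V_0-2Rt.\label{eq:w2}
\end{align}
Moreover, by \eqref{eq:weights},
\begin{align}\label{eq:w3}
\ell_j\,|z_{n+1-j}|\le L\nE{z}+h\qquad(1\le j\le n).
\end{align}

\noindent ii) The case $\theta\ge1/4$:
Take $\beta(t)=(1-\rho)Rt$. By \eqref{eq:w1}, $w+\beta\ge L\nE{z}+d$. With \eqref{eq:w3} and $h\le d$, this proves \eqref{eq:onesided}. It also gives $\hat w(\sigma)+\hat\beta(\sigma)\ge d/\sigma$, and $d/\sigma=2\hat\beta(\sigma)$ at $\sigma_0=2R/D$. Since $2\pi\ln36<23$, Lemma~\ref{lem:jensen} yields
\begin{align*}
R\ge\frac{D\Lambda}{23}\ge\frac{D\Lambda}{92\,\theta}.
\end{align*}

\noindent iii) The case $\theta<1/4$:
Put $H=\max\{h,(1-\rho)V-d\}$ and $W=d+\rho V$. Then $W\ge D$ because $V\ge D$. We claim that
\begin{align}\label{eq:HW}
H/W\le4\theta/3<1/3 .
\end{align}
If $H=h$, then $H/W\le\theta$. If $H>h$, then $h<(1-\rho)U-d$, so $h=d$ and $\theta=1-\rho$. In that case $\rho>3/4$ and $H/W\le(1-\rho)/\rho\le4\theta/3$.

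Take $\beta\equiv H$. Then \eqref{eq:onesided} follows from \eqref{eq:w1} and \eqref{eq:w3}. Let $W_0=d+\rho V_0$, which exceeds $H$ when $V_0$ is close to $V$, and let $M=W_0+H$. By \eqref{eq:onesided} and \eqref{eq:w2}, $w(t)+H\ge\max\{0,M-2Rt\}$. With $\zeta=\sigma M/(2R)$ this gives
\begin{align*}
\hat w(\sigma)+\hat\beta(\sigma)\ge\frac M\sigma\Big(1-\frac{1-\ee^{-\zeta}}{\zeta}\Big)\ge\frac M\sigma\,\frac{\zeta}{\zeta+2},
\end{align*}
where the last step is equivalent to $\tanh(\zeta/2)\le\zeta/2$. The right-hand side equals $2H/\sigma=2\hat\beta(\sigma)$ at $\sigma_0=8HR/(W_0^2-H^2)$. Apply Lemma~\ref{lem:jensen}, note that $8\pi\ln10<58$, and let $V_0\to V$. With \eqref{eq:HW} we get
\begin{align*}
R\ge\frac{\Lambda}{58}\,\frac{W^2-H^2}{H}\ge\frac{\Lambda}{58}\cdot\frac89\cdot\frac{3D}{4\theta}=\frac{D\Lambda}{87\,\theta}.
\end{align*}
In both cases $R\ge D^2\Lambda/(92h)$. \qed

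\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:cases}:}
In a) take $r_i=r_\infty$ for all $i$. The Euclidean bound implies the componentwise bounds, and Theorem~\ref{thm:design} delivers the Euclidean bound. So \eqref{eq:main} also holds for $\REuc$. We have $\lambda=(\ell,1,\dots,1)$ if $\ell\ge1$, and $\lambda_j=\ell^{1/n}$ for all $j$ if $\ell\le1$. In b) we have $\lambda_j=(h/r_1)^{1/n}$. In c) the sequence $\ell_j=M_0/M_j$ is log-concave, so $\lambda_j=M_{j-1}/M_j$. \qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:exact}:}
We prove i) the lower bound and ii) the upper bounds.

\noindent i) Lower bound:
A controller that meets the Euclidean bound also meets $r_i=r_\infty$. Apply Lemma~\ref{lem:uniform} with $\Delta_0=d$, and absorb $\kappa$ into $r_\infty$ and $R$ as before. Let $(e,v)$ be the response to the continuation that equals $-1$ after $t_0$. If the signal instead switches to $+1$ at a time $t\ge t_0$, the derivative of the last error component at time $t+\tau$ is at least $v(t)+d-R\tau$. Integration gives
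\begin{align*}
e_n(t)+\frac{\max\{0,v(t)+d\}^2}{2R}\le r_\infty\qquad(t\ge t_0).
\end{align*}
The functions $e_n=\dot e_{n-1}$ and $v-d=\dot e_n$ are derivatives of bounded functions, so their long-time averages vanish. Averaging the inequality and using convexity gives $(2d)^2/(2R)\le r_\infty$.

\noindent ii) Upper bounds:
Let $\kappa>0$. There are $\mu_2,\dots,\mu_n>0$ such that $c(s)=\prod_{i\ge2}(s+\mu_i)=s^{n-1}+\sum_{i<n}c_is^{i-1}$ satisfies
\begin{align}\label{eq:c}
\sum_{i=1}^n\nA{s^{i-1}/c}^2\le(2+\kappa)^2 .
\end{align}
Indeed, $s^{n-1}/c=S_1$ has norm at most $2+4m_2/\mu_2$, which is below $2+\kappa$ for large $\mu_2$. Multiplying $\mu_2,\dots,\mu_n$ by a large $N$ then multiplies the $i$-th norm by $N^{i-n}$, which gives \eqref{eq:c}.

Keep the MCL of \eqref{eq:mfc}, take $\xi_0^\star=\xi_0$, and put
\begin{align*}
\zeta=\tilde\xi_n+\sum_{i<n}c_i\tilde\xi_i,\qquad
\tilde v=\nu-\sum_{i<n}c_i\tilde\xi_{i+1},\qquad\text{so that}\qquad\dot\zeta=\nu+\Delta .
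\end{align*}
For $\tau>0$ consider the two laws
\begin{align*}
\nu(t)=-\frac{\zeta(t)}{\tau}\qquad\text{and}\qquad
\nu(t)=-\frac1{2\tau}\Big(\zeta(t)-\zeta(t-2\tau)-\int_{t-2\tau}^t\nu(t')\dd t'\Big),
\end{align*}
with all signals zero for negative times. The first is a static gain. The second is causal and gives a well-posed loop by the method of steps, with $\int_0^t\nu$ as an additional state. In both cases $\nu=-F*\Delta$, where
\begin{align*}
F=\frac1{1+\tau s},\quad\nA{sF}=\frac2\tau,\qquad\text{and}\qquad
F=\frac{1-\ee^{-2\tau s}}{2\tau s},\quad\nA{sF}=\frac1\tau,
\end{align*}
respectively. In both cases $\nA{F}=1$, and $Q=(1-F)/s$ has $\nA{Q}=\tau$ and $\nA{sQ}\le2$. The closed-loop maps from $\Delta$ to $\tilde\xi_i$ and $-\tilde v$ are $G_i=Qs^{i-1}/c$ and $T=1-sQS_1=F+Q\,s(1-S_1)$. By \eqref{eq:key} and \eqref{eq:c},
\begin{align*}
\nE{\gamma}\le(2+\kappa)\tau,\qquad\nA{T}\le1+4m_1\tau,\qquad\nA{sT}\le\nA{sF}+8m_1 .
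\end{align*}
The proof of Lemma~\ref{lem:sg} uses only the convolution formulas, so it covers both laws. Take $\tau=r_\infty/((2+2\kappa)d)$ and let $r_\infty\to0$. Then $\chi\to0$ and $\bar\Delta\to d$, so the bounds on $\nE{e}$ and $|v|$ hold for small $r_\infty$. The upper limit of $r_\infty\nA{sT}\bar\Delta$ is at most $(4+4\kappa)d^2$ for the first law and $(2+2\kappa)d^2$ for the second. Since $\kappa$ is arbitrary, the theorem follows. \qed

\medskip
\noindent\textbf{Proof of Proposition~\ref{prop:old}:}
At each jump of the square wave, $\dot v$ jumps by $2\tilde k_nd$ in absolute value. This proves the first inequality. Let $K=\sqrt{\lambda_{\max}(P)/\lambda_{\min}(P)}$. Multiplying the Lyapunov equation by $P^{-1}$ and taking traces gives $\operatorname{tr}P^{-1}=2k_n$. Hence $2k_n\nE{PB}\ge\lambda_{\min}(P)\operatorname{tr}P^{-1}\ge1$, and \eqref{eq:old} implies $\tilde k_n>Kd/r_\infty$. It remains to bound $K$ from below.

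The solution of $\dot x=(A-Bk^\top)x$, $x(0)=[1,\dots,1]^\top$, satisfies $\nE{x(t)}\le K\sqrt n$. Let $m=n-1$ and $\psi(t)=\ee^{-t/4}\mathcal L_m^{(0)}(t/4)$, where $\mathcal L_m^{(j)}$ are the Laguerre polynomials. For $j\ge0$ and $t\ge0$ they satisfy \cite[Chapter~18]{DLMF}
\begin{align*}
\big(\ee^{-t}\mathcal L_m^{(j)}(t)\big)'=-\ee^{-t}\mathcal L_m^{(j+1)}(t),\qquad
\ee^{-t/2}\big|\mathcal L_m^{(j)}(t)\big|\le\mathcal L_m^{(j)}(0)=\tbinom{m+j}{j}.
\end{align*}
Thus $(-1)^j\psi^{(j)}(0)=4^{-j}\binom{m+j}{j}$. Both $|\psi|$ and $|\psi^{(m)}|$ have integral at most $8$, since $\binom{2m}{m}\le4^m$. Integrating by parts $m$ times with $x_n=x_1^{(m)}$ gives
\begin{align*}
\sum_{j=0}^{m-1}4^{-j}\binom{m+j}{j}=\int_0^\infty\big((-1)^m\psi^{(m)}x_1-\psi\,x_n\big)\dd t\le16K\sqrt n .
\end{align*}
The numbers $(3/4)^n4^{-j}\binom{m+j}{j}$, $j\ge0$, form a negative binomial distribution with mean $n/3$. By Markov's inequality, the terms with $j\ge m$ have total mass at most $n/(3m)\le2/3$. So the sum on the left is at least $(4/3)^n/3$, and $K\ge(4/3)^n/(48\sqrt n)$. \qed

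\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:peak}:}
The two bounds follow from the last statement of Lemma~\ref{lem:sg} and step iii) of the proof of Theorem~\ref{thm:design}. On a compact set of initial states, $\xi^\star$, $v^\star$ and $d_0$ are bounded independently of $r$, $U$ and $\Delta$. For $r\in(0,1]^n$ the same then holds for $\xi$ and $v$, and by \eqref{eq:iss} for $\eta$. Since $a$ is continuous and $|b|\ge b_{\mathrm m}$, \eqref{eq:fl} gives the bound on $u$. \qed

\end{document}
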